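\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
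\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp thresholds for online $k$-submodular maximization\\ without partial assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-submodular function has a maximizer that labels all $n$ elements, yet the standard online and offline algorithms evaluate it at assignments that leave most elements blank.
We determine what can be achieved without these evaluations.
If only complete assignments may be played or queried, then the best ratio of a polynomial-time no-regret algorithm is
\[
\frac1k+\Bigl(1-\frac1k\Bigr)\frac{2+o(1)}{\ln (nk)}
\]
for all $3\le k\le n$, and also for $k=2$ if the functions are monotone.
This ratio is attained with bandit feedback and $O(n\sqrt{kT\ln k})$ regret, and polynomially many queries cannot improve it even offline.
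We obtain the sharp threshold for every sublinear number of permitted blanks.
For monotone functions and $\beta n$ blanks, we give a no-regret algorithm with ratio $(1-\beta/2)/(1+\ln(1/\beta))-o(1)$ and show that it is optimal for every $\beta$ as $k$ tends to infinity.
\end{abstract}

\section{Introduction}
\emph{$k$-submodular functions}, introduced by Huber and Kolmogorov~\cite{HK12}, model diminishing returns when each of $n$ elements can receive one of $k$ labels.
Examples include the welfare of $k$ bidders with monotone submodular utilities, the weight of a $k$-cut, and the spread of influence with $k$ topics~\cite{ITY16,OY15}.
Such a function is defined on $\{0,1,\dots,k\}^V$, where $V=\{1,\dots,n\}$ and the value $0$ marks a \emph{blank} element.
We call an assignment without blanks a \emph{partition}.

In \emph{online $k$-submodular maximization}, a player chooses an assignment $\bx_t$ in each round $t=1,\dots,T$ and earns $f_t(\bx_t)$, where $f_t$ is an unknown $k$-submodular function with values in $[0,1]$.
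The player tries to keep the \emph{$\alpha$-regret}
\[
\alpha\max_{\bo}\sum_{t=1}^T f_t(\bo)-\sum_{t=1}^T f_t(\bx_t)
\]
sublinear in $T$ for as large a ratio $\alpha$ as possible.
Soma~\cite{Soma19} achieved expected regret $O(nk\sqrt T)$ with $\alpha=1/2$, and with $\alpha=k/(2k-1)$ for monotone functions.
These are the offline ratios of Iwata, Tanigawa, and Yoshida~\cite{ITY16}.

Soma's player only ever plays partitions, and the best assignment in hindsight may be taken to be a partition.
To learn, however, the player evaluates $f_t$ at every prefix of $\bx_t$, down to the empty assignment.
This is a strong assumption on the feedback.
If every job must go to some machine, or every user must be shown some item, then the value of leaving most elements blank is never observed.
Are these evaluations needed?
For a monotone submodular set function under a partition matroid, they are not needed for a constant ratio: local search visits only bases, and its local optima are $1/2$-approximate~\cite{FNW78}.
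We show that $k$-submodular functions behave very differently.

\subsection{Our contribution}
We study the protocol in Figure~\ref{fig:protocol}, in which plays and queries have at most $b$ blanks.
The case $b=n$ is the model of~\cite{Soma19}, and the case $b=0$ permits only partitions.
The natural baseline is a uniformly random partition, which has ratio $1/k$ if $k\ge3$~\cite{WZ16} or if the function is monotone.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
The adversary fixes $k$-submodular functions $f_1,\dots,f_T$ with values in $[0,1]$. In round $t$:
\begin{enumerate}
\item The player chooses an assignment $\bx_t$ with at most $b$ blanks.
\item The player earns and observes $f_t(\bx_t)$.
\item The player may query $f_t$ at assignments with at most $b$ blanks.
\end{enumerate}
\end{minipage}}
\caption{The protocol with $b$ blanks. Under \emph{bandit feedback}, Step 3 is absent.}\label{fig:protocol}
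\end{figure}

Our results are the following.
\begin{itemize}
\item Let $3\le k\le n$, or let $k=2$ and the functions be monotone. As $n/(b+1)\to\infty$, the optimal ratio is
\begin{equation}\label{eq:threshold}
\frac1k+\Bigl(1-\frac1k\Bigr)\frac{1+o(1)}{\Lambda},\qquad\text{where }\ \Lambda:=\ln\frac{n}{b+\sqrt{n/k}},
\end{equation}
uniformly in $k$ and $b$.
A polynomial-time algorithm attains it with bandit feedback and expected regret at most $n\sqrt{kT\ln k}$ (Theorem~\ref{thm:main}).
No algorithm with polynomially many queries does better, even for one fixed monotone function (Corollary~\ref{cor:hard}).
\item For monotone functions and $b=\lfloor\beta n\rfloor$, a polynomial-time algorithm has expected regret $O(n\sqrt{T\ln k})$ at a ratio that tends to
\begin{equation}\label{eq:curve}
\frac{1-\beta/2}{1+\ln(1/\beta)}
\end{equation}
as $n\to\infty$ (Theorem~\ref{thm:curve}).
For fixed $k\ge3$ and $\beta\in(0,1]$, exceeding \eqref{eq:curve} by more than $O(1/(\beta k))$ takes exponentially many queries (Theorem~\ref{thm:curve-hard}).
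\end{itemize}
Thus the random partition can be beaten by a constant if and only if a constant fraction of the elements may be left blank.
Moreover, \eqref{eq:curve} is below $1/2$ for every $\beta<1$.
An efficient algorithm with ratio $1/2$ for all $k$, such as those of~\cite{ITY16,Soma19}, must therefore evaluate assignments that are almost entirely blank.

The algorithms rest on a logarithmic inequality (Lemma~\ref{lem:log}).
Wrong labels can reduce the marginal values of the optimal labels and so hide them from the player.
The inequality shows that this hiding has a price: if the marginal values vanish while a fraction $s$ of the elements is still blank, then the wrong labels themselves earn about a $(1-1/k)/\ln(1/s)$ fraction of the optimum.
The player sees the scale $s\approx b/n$ directly.
It sees the scale $s\approx1/\sqrt{nk}$ without any blanks, because this is the size of the random fluctuation in the fraction of correct labels.
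These two scales give the two terms in $\Lambda$.

Two cases remain open.
We do not treat nonmonotone functions with $k=2$.
When $k$ and $\beta\in(0,1)$ are both constant, our bounds do not give the exact ratio.

\subsection{Related work}
Ward and \v{Z}ivn\'y~\cite{WZ16} analyzed random and greedy assignments for offline $k$-submodular maximization.
The nonmonotone ratio $1/2$ of~\cite{ITY16} was improved by Oshima~\cite{Oshima21} and by Aggarwal~\cite{Aggarwal26}, who reached $k/(2k-1)$ for $k\ge5$, also online.
Chen~\cite{Chen26} proved that $k/(2k-1)$ cannot be improved, even for monotone functions.
Under bandit feedback, regret of order $T^{2/3}$ at constant ratios was obtained by Nie, Aggarwal, and Quinn~\cite{NAQ25} for stochastic rewards, and further bounds of this order appear in~\cite{Feasible26}.
These results put no limit on blanks, and our lower bound shows that their ratios above $1/k$ depend on this.

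The effect of restricting queries to feasible points is studied for monotone continuous submodular maximization in~\cite{Origin27}.
For monotone DR-submodular functions on a box, every stationary point in a convex feasible set is $1/2$-approximate~\cite{HSK17}.
The proof evaluates the function at the coordinatewise maximum of two feasible points.
For two partitions, this point lies outside the domain of a $k$-submodular function.
We are not aware of earlier work on $k$-submodular maximization with a limit on blanks.

We use several known techniques.
Running one learner per element follows Roughgarden and Wang~\cite{RW18} and Soma~\cite{Soma19}.
Moving from the optimum to the player's solution through hybrid assignments follows~\cite{WZ16,ITY16}.
Reducing approximate regret to linear regret by averaging gradients is related to non-oblivious local search~\cite{FW14} and to upper linearization~\cite{PA24,Aggarwal26}.
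Our loss estimates are those of Auer et al.~\cite{ACFS02}.
The lower bounds hide a random partition, as in Feige, Mirrokni, and Vondr\'ak~\cite{FMV11} and in~\cite{ITY16}.

\subsection{Organization}
Section~\ref{sec:pre} collects the facts that we need.
Section~\ref{sec:alg} gives the bandit algorithm, and Section~\ref{sec:hard} proves the matching lower bound.
Section~\ref{sec:monotone} treats monotone functions with linearly many blanks.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $V=[n]$, $(k+1)^V=\{0,\dots,k\}^V$, and $x_+=\max\{x,0\}$.
Throughout, $k\ge2$.
For assignments, $\bx\le\by$ means that $x(j)\in\{0,y(j)\}$ for all $j$.
The assignment $\bx_{-j}$ is $\bx$ with $j$ made blank.
If $j$ is blank in $\bx$, then $\bx+i\be_j$ gives it the label $i$.

Matrices in $\bbR^{V\times[k]}$ are compared entrywise, and $\ip{\cdot}{\cdot}$ is the entrywise inner product.
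Let $P$ be the set of nonnegative matrices with row sums at most $1$, and let $\Delta_k^V\subseteq P$ consist of those with all row sums equal to $1$.
We identify a partition with its $0/1$ matrix in $\Delta_k^V$.
The matrix $\bU$ has all entries $1/k$.
All constants in $O(\cdot)$ are absolute.

\subsection{$k$-submodular functions}
For $j$ blank in $\bx$, let $\Delta_{j,i}f(\bx)=f(\bx+i\be_j)-f(\bx)$.
The function $f$ is \emph{monotone} if all these marginal values are nonnegative.
The following characterization may serve as the definition of $k$-submodularity.

\begin{theorem}[Ward and \v{Z}ivn\'y~\cite{WZ16}]\label{thm:WZ}
A function $f:(k+1)^V\to\bbR$ is $k$-submodular if and only if it has both of the following properties.
\begin{description}
\item[Orthant submodularity] $\Delta_{j,i}f(\bx)\ge\Delta_{j,i}f(\by)$ whenever $\bx\le\by$ and $y(j)=0$.
\item[Pairwise monotonicity] $\Delta_{j,i}f(\bx)+\Delta_{j,i'}f(\bx)\ge0$ whenever $i\ne i'$ and $x(j)=0$.
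\end{description}
Every $k$-submodular function attains its maximum at a partition.
\end{theorem}

\subsection{The multilinear extension}
In this subsection and in Section~\ref{sec:alg}, all functions are nonnegative and $k$-submodular, and \emph{they are monotone if $k=2$}.

For $\bz\in P$, write $\bx\sim\bz$ if the entries of $\bx$ are independent, $x(j)=i$ with probability $z(j,i)$, and $j$ is blank with the remaining probability.
The \emph{multilinear extension}~\cite{HWZ21} of $f$ is $F(\bz)=\E_{\bx\sim\bz}f(\bx)$.
Its gradient has entries $\E_{\bx\sim\bz}\Delta_{j,i}f(\bx_{-j})$.

\begin{definition}
A matrix is \emph{safe} if it is nonnegative and, when $k\ge3$, no entry exceeds half of its row sum.
\end{definition}

Safe matrices form a convex cone; for $k\ge3$, their rows lie in the pairing cone of~\cite{Aggarwal26}.
The next facts are standard.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
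\item[(i)] If $\bz\le\bz'$ in $P$, then $\nabla F(\bz)\ge\nabla F(\bz')$. Hence $F$ is concave along nonnegative directions.
\item[(ii)] If $\bw$ is safe, then $\sum_i w(j,i)\Delta_{j,i}f(\bx_{-j})\ge0$ for all $\bx$ and $j$. Hence $\ip{\bw}{\nabla F}\ge0$ on $P$.
\item[(iii)] If $\bo$ is a partition, $\bz\in P$, $\eps\in[0,1]$, and $\bz-\eps\bo$ is safe, then $F(\bz)\ge F(\eps\bo)\ge\eps f(\bo)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), couple $\bx\sim\bz$ and $\bx'\sim\bz'$ so that $\bx\le\bx'$, and apply orthant submodularity.
Part (ii) is clear if no marginal value is negative.
Otherwise $k\ge3$ and some label has marginal value $-c<0$.
Every other label then has marginal value at least $c$, and these labels carry at least half of the weight.
Part (iii) follows from (ii), concavity along $\bo$, and $f(\bfzero)\ge0$.
\end{proof}

\begin{lemma}\label{lem:safe}
Let $\bo$ be a partition, $\btheta\in\Delta_k^V$, and $0\le\tau\le\delta\le1/12$. Then the following matrices are safe:
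\[
\bU,\qquad k\bU-\bo,\qquad 2k\bU-\btheta,\qquad (1-\delta)\bU+\tau\btheta-\frac{1-4\delta}{k}\,\bo.
\]
\end{lemma}
\begin{proof}
All four are nonnegative, so assume $k\ge3$.
The first three have entries at most $1/k$, $1$, and $2$, and row sums $1$, $k-1$, and $2k-1$, respectively.
Consider row $j$ of the fourth.
The entry at $o(j)$ is at most $3\delta/k+\delta\le2\delta$, and the others sum to at least $2(1-\delta)/3\ge2\delta$.
An entry at any other label is at most $(1-\delta)/k+\delta$, and the remaining entries sum to at least $(k-2)(1-\delta)/k+3\delta/k$.
The second quantity exceeds the first by $(k-3)(1-2\delta)/k\ge0$.
\end{proof}

\subsection{Online linear optimization}
Given losses $\bl_1,\bl_2,\ldots\in\bbR_+^k$, the \emph{Hedge} algorithm with rate $\eta>0$ outputs the probability vector $\theta_t(i)\propto\exp(-\eta\sum_{t'<t}\ell_{t'}(i))$.

\begin{theorem}[see~\cite{ACFS02,CL06}]\label{thm:hedge}
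For nonnegative losses and every $i^*\in[k]$, Hedge satisfies
\[
\sum_{t\in[T]}\Bigl(\sum_i\theta_t(i)\ell_t(i)-\ell_t(i^*)\Bigr)\le\frac{\ln k}{\eta}+\frac\eta2\sum_{t\in[T]}\sum_i\theta_t(i)\ell_t(i)^2 .
\]
\end{theorem}

\section{No-regret algorithm with few blanks}\label{sec:alg}
This section proves the algorithmic half of \eqref{eq:threshold}.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0$ and $\Lambda_0$ with the following property.
Let $2\le k\le n$ and $\Lambda\ge\Lambda_0$, and assume that the functions are monotone if $k=2$.
Then Algorithm~\ref{alg:main} runs in polynomial time, uses bandit feedback and at most $b$ blanks, and has expected $\alpha$-regret at most $n\sqrt{kT\ln k}$, where
\[
\alpha=\frac1k+\Bigl(1-\frac1k\Bigr)\frac{1-c_0\Lambda^{-1/6}}{\Lambda}.
\]
\end{theorem}

Since $k\le n$, we have $\Lambda\le\ln n$.
We may therefore assume that both $\Lambda$ and $n$ are large.

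\subsection{A logarithmic inequality}
The following lemma compares $f(\bo)$ with the gain from filling the blanks of a nearly complete assignment according to $\bo$.

\begin{lemma}\label{lem:log}
Let $\bo$ be a partition, and let $\bz\in P$ have all row sums equal to $1-s$, where $s>0$.
Suppose that $0\le\eps<1-s$ and that $\bz-\eps\bo$ is safe.
Put $\varphi=(F(\bz+s\bo)-F(\bz))/s$. Then $\varphi\le\ip{\bo}{\nabla F(\bz)}$ and
\[
(1-\eps)\bigl(f(\bo)-\varphi\bigr)\le\Bigl(1+\ln\frac1s\Bigr)\bigl(F(\bz)-\eps f(\bo)\bigr).
\]
\end{lemma}
\begin{proof}
The first claim is concavity along $\bo$.
The matrix $\bw=(\bz-\eps\bo)/(1-\eps-s)$ is safe and lies in $\Delta_k^V$.
For $r\in[s,1-\eps]$, define
\[
\bz_r=\eps\bo+(1-\eps-r)\bw,\qquad h(r)=F(\bz_r),\qquad H(r)=F(\bz_r+r\bo),\qquad \varphi(r)=\frac{H(r)-h(r)}{r}.
\]
Then $\bz_s=\bz$ and $\varphi(s)=\varphi$.
Safety of $\bw$ and concavity along $\bo$ give
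\[
H'(r)=\ip{\bo-\bw}{\nabla F(\bz_r+r\bo)}\le\ip{\bo}{\nabla F(\bz_r+r\bo)}\le\varphi(r).
\]
Therefore $\varphi'(r)=(H'(r)-h'(r)-\varphi(r))/r\le-h'(r)/r$.
The function $-h'(r)=\ip{\bw}{\nabla F(\bz_r)}$ is nondecreasing in $r$, and $1/r$ is decreasing.
By Chebyshev's integral inequality,
\[
\varphi(1-\eps)-\varphi\le\bigl(F(\bz)-F(\eps\bo)\bigr)\frac{\ln((1-\eps)/s)}{1-\eps-s}.
\]
Put $\sigma=s/(1-\eps)\in[s,1)$ and $\lambda=\ln(1/\sigma)/(1-\sigma)$, so that $1\le\lambda\le1+\ln(1/s)$.
Multiplying by $1-\eps$ yields
\[
f(\bo)-F(\eps\bo)-(1-\eps)\varphi\le\lambda\bigl(F(\bz)-F(\eps\bo)\bigr).
\]
By Lemma~\ref{lem:basic}(iii), $F(\eps\bo)-\eps f(\bo)\le\lambda(F(\eps\bo)-\eps f(\bo))$.
Add the last two inequalities and use $F(\bz)\ge\eps f(\bo)$.
\end{proof}

To apply Lemma~\ref{lem:log} without blanks, we need to know that a small shift toward $\bo$ hardly changes a well-spread distribution.

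\begin{lemma}\label{lem:shift}
Let $k\le n$, with $n$ sufficiently large, and let $\bp\in\Delta_k^V$ have all entries at least $1/(2k)$.
Let $\bp'=(1-\rho)\bp+\rho\bo$, where $\bo$ is a partition and $0\le\rho\le2/(\sqrt{nk}\ln^2n)$.
Then every $\psi:[k]^V\to[0,1]$ satisfies
$\E_{\bx\sim\bp'}\psi(\bx)\le2\,\E_{\bx\sim\bp}\psi(\bx)+n^{-4}$.
\end{lemma}
\begin{proof}
Put $p_j=p(j,o(j))$ and $Z_j=\rho(\one[x(j)=o(j)]/p_j-1)$.
The likelihood ratio of $\bp'$ to $\bp$ at $\bx$ is $\prod_j(1+Z_j)\le\exp(\sum_jZ_j)$.
It suffices to show that it exceeds $2$ with probability at most $n^{-4}$ under $\bp'$.
Under $\bp'$, the $Z_j$ are independent and $\Pr[x(j)=o(j)]\le p_j+\rho\le2p_j$. Hence
\[
\sum_j\E Z_j\le2nk\rho^2\le\frac{8}{\ln^4n},\qquad
\sum_j\operatorname{Var}Z_j\le4nk\rho^2\le\frac{16}{\ln^4n},\qquad
|Z_j-\E Z_j|\le2k\rho\le\frac4{\ln^2n}.
\]
Bernstein's inequality gives $\Pr[\sum_jZ_j>\ln2]\le\exp(-\Omega(\ln^2n))$.
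\end{proof}

\subsection{Reduction to linear rewards}
We first fix the probability $\beta$ of a blank and the scale $s$.
\begin{description}
\item[Case I] If $b<\sqrt{n/k}\,\ln^2n$, let $\beta=0$ and $s=1/(\sqrt{nk}\ln^2n)$.
\item[Case II] Otherwise, let $\beta=s=b/(2n)$.
\end{description}
In Case I we have $\Lambda=\ln\sqrt{nk}-O(\ln\ln n)\ge\frac13\ln n$.
Thus, in both cases, $\ln(1/s)=\Lambda+O(\ln\Lambda)$ and $\beta\le e^{-\Lambda}$. Put
\[
a=1-\beta,\qquad\gamma=\Lambda^{-2/3},\qquad
\delta_1=\begin{cases}\gamma&\text{if }k\ge\sqrt\Lambda,\\ \Lambda^{-2}&\text{if }k<\sqrt\Lambda,\end{cases}
\qquad Z=-\ln(1-\delta_1),
\]
\[
L=14+\ln\frac1s,\qquad\kappa=\frac{2\delta_1}{a\gamma Z},\qquad K=L+\kappa.
\]
Then $\Lambda^{2/3}\le\kappa\le4\Lambda^{2/3}$ and $K=\Lambda+O(\Lambda^{2/3})$.
Let $\nu$ be the distribution on $[0,\delta_1]$ with density $1/(Z(1-\delta))$.

For the rest of this subsection, fix a function $f$, an arbitrary partition $\bo$, and $\btheta\in\Delta_k^V$.
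Let $M=\max f$. For $\delta\in[0,\gamma]$, define
\[
\bp_\delta=(1-\delta)\bU+\delta\btheta,\qquad\by_\delta=a\bp_\delta,\qquad
\eps_\delta=\frac{a(1-4\delta)}k,\qquad W(\delta)=F(\by_\delta)-\frac ak f(\bo).
\]
Here $\btheta$ is the player's current guess and $W$ is the advantage over the random baseline.
By Lemma~\ref{lem:safe}, $\by_\delta-\eps_\delta\bo$ is safe.
Applying Lemma~\ref{lem:basic}(iii) at $\by_0$, once with $\bo$ and once with a partition that maximizes $f$, gives
\begin{equation}\label{eq:M}
W(0)\ge0,\qquad M\le\frac ka F(\by_0)\le2n\bigl(W(0)+f(\bo)\bigr).
\end{equation}

The first step shows that either the advantage is already large or the gradient points toward $\bo$.

\begin{lemma}\label{lem:local}
For every $\delta\in[0,\gamma]$,
\[
\Bigl(1-\frac1k\Bigr)f(\bo)\le L\bigl(F(\by_\delta)-\eps_\delta f(\bo)\bigr)+2\ip{\bo-\bp_\delta}{\nabla F(\by_\delta)}+\frac M{n^2}.
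\]
\end{lemma}
\begin{proof}
We drop the subscript $\delta$ and put $D=F(\by)-\eps f(\bo)\ge0$.
Let $\hat\eps=(1-4\delta)/k\le1/2$, and write $\bp=\hat\eps\bo+(1-\hat\eps)\bw$.
Then $\bw\in\Delta_k^V$ is safe by Lemma~\ref{lem:safe}.
The matrix $\bv=\bo+2\bw$ is also safe.
Indeed, for $k\ge3$ we have $w(j,o(j))\le3\delta\le1/4$, so the entries of $\bv$ are at most $3/2$, while its row sums are $3$.

Let $\bz=\bp-s\bw$ in Case I and $\bz=\by$ in Case II.
In both cases Lemma~\ref{lem:log} applies to $\bz$, and $F(\bz)\le F(\by)$. With $\varphi$ as in that lemma,
\begin{equation}\label{eq:local1}
(1-\eps)f(\bo)\le(1-\eps)\varphi+(1+\ln(1/s))D.
\end{equation}
We claim that
\begin{equation}\label{eq:local2}
(1-\eps)\varphi\le2(1-\hat\eps)\ip{\bv}{\nabla F(\by)}+D+M/n^2.
\end{equation}
In Case II, this follows from $\varphi\le\ip{\bo}{\nabla F(\by)}\le\ip{\bv}{\nabla F(\by)}$, since the last quantity is nonnegative and $2(1-\hat\eps)\ge1$.

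In Case I we have $\by=\bp$, $\eps=\hat\eps$, and
\[
s\varphi=\int_0^s\ip{\bo-\bw}{\nabla F(\bp+r(\bo-\bw))}\,dr+\bigl(F(\bp)-F(\bp-s\bw)\bigr).
\]
By concavity along $\bw$, the last difference is at most $s(F(\bp)-F(\eps\bo))/(1-\eps)\le sD/(1-\eps)$.
The integrand does not decrease if the direction $\bo-\bw$ is replaced by $\bv$.
It then equals the expectation of
\[
\psi(\bx)=\sum_{j,i}v(j,i)\Delta_{j,i}f(\bx_{-j})\in[0,3nM]
\]
under $\bp+r(\bo-\bw)=(1-\rho)\bp+\rho\bo$, where $\rho=r/(1-\eps)\le2s$.
By Lemma~\ref{lem:shift}, this is at most $2\ip{\bv}{\nabla F(\bp)}+3M/n^3$.
This proves \eqref{eq:local2}.

Finally, $(1-\hat\eps)\bv=(\bo-\bp)+3(1-\hat\eps)\bw$.
Since $\by=\eps\bo+a(1-\hat\eps)\bw$, concavity along $\bw$ gives
$(1-\hat\eps)\ip{\bw}{\nabla F(\by)}\le(F(\by)-F(\eps\bo))/a\le2D$.
So the right side of \eqref{eq:local2} is at most $2\ip{\bo-\bp}{\nabla F(\by)}+13D+M/n^2$.
Substitute this in \eqref{eq:local1} and use $\eps\le1/k$.
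\end{proof}

For small $k$, the baseline $\eps_\delta$ is close enough to $1/k$ only if $\delta$ is very small.
Such a short step toward $\btheta$ earns too little.
The second step shows that the slope found there persists over the longer interval $[0,\gamma]$, unless the random assignment already has a large advantage.

\begin{lemma}\label{lem:slope}
Let $X=W(0)+\gamma f(\bo)$. Then
\[
\frac{W(\delta_1)-W(0)}{\delta_1}\le\frac{W(\gamma)-W(0)}{\gamma}+O(\sqrt\Lambda)\,X.
\]
\end{lemma}
\begin{proof}
This is trivial if $\delta_1=\gamma$, so assume $k<\sqrt\Lambda$. Then $k\gamma\le1$.
For $\tau\in[0,\gamma]$, put
\[
\bq_\tau=a(1-\tau)\bU,\qquad\bz_\tau=\bq_\gamma+a\tau\btheta,\qquad\bc=\nabla F(\bq_\gamma).
\]
All the points $\bq_\tau$ and $\bz_\tau$ are at least $\bq_\gamma$, so their gradients are at most $\bc$.
We show that, on average, they are close to $\bc$.

Since $\bU$ is safe, $F(\bq_\tau)\le F(\by_0)$. Concavity along $\bU$ and $f(\bfzero)\ge0$ give
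\begin{equation}\label{eq:c}
0\le k\ip{\bU}{\bc}\le\frac{kF(\bq_\gamma)}{a(1-\gamma)}\le\frac{f(\bo)+kW(0)/a}{1-\gamma}\le f(\bo)+4kX.
\end{equation}
Since $2k\bU-\btheta$ is safe,
\[
F(\bz_\tau)\le F(\bq_\gamma)+a\tau\ip{\btheta}{\bc}\le F(\by_0)+2\gamma\bigl(f(\bo)+4kX\bigr)\le F(\by_0)+10X.
\]
Also $F(\by_0)-\eps_\gamma f(\bo)\le2X$.
Thus each $\bz\in\{\bq_\tau,\bz_\tau\}$ satisfies $F(\bz)-\eps_\gamma f(\bo)\le12X$, and $\bz-\eps_\gamma\bo$ is safe by Lemma~\ref{lem:safe}.

Let $0<\tau<\gamma$, and let $1-\sigma$ be the row sum of $\bz$.
We have $\sigma\ge\tau$ for $\bq_\tau$ and $\sigma\ge\gamma-\tau$ for $\bz_\tau$, and always $\sigma\le\beta+\gamma<1/2$.
By the safety of $k\bU-\bo$ and Lemma~\ref{lem:log},
\[
k\ip{\bU}{\nabla F(\bz)}\ge\ip{\bo}{\nabla F(\bz)}\ge f(\bo)-24\bigl(1+\ln(1/\sigma)\bigr)X.
\]
The average of $\ln(1/\tau)$ over $[0,\delta]$ is $1+\ln(1/\delta)$, and $\gamma\ge\delta_1=\Lambda^{-2}$.
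Together with \eqref{eq:c}, this shows that the average of $k\ip{\bU}{\bc-\nabla F(\bz)}$ is at most
\[
Y:=(4k+48+48\ln\Lambda)X=O(\sqrt\Lambda)X,
\]
both over $\bz=\bq_\tau$ with $\tau\in[0,\delta_1]$ and over $\bz=\bz_\tau$ with $\tau\in[0,\gamma]$.

Now $\by_0=\bq_0$, $\by_{\delta_1}=\bq_{\delta_1}+a\delta_1\btheta$, and $\by_\gamma=\bz_\gamma$. Therefore
\begin{align*}
W(\delta_1)-W(0)&\le a\delta_1\ip{\btheta}{\bc}-a\int_0^{\delta_1}\ip{\bU}{\nabla F(\bq_\tau)}\,d\tau\le a\delta_1\bigl(\ip{\btheta-\bU}{\bc}+Y\bigr),\\
W(\gamma)-W(0)&\ge a\int_0^\gamma\ip{\btheta}{\nabla F(\bz_\tau)}\,d\tau-a\gamma\ip{\bU}{\bc}\ge a\gamma\bigl(\ip{\btheta-\bU}{\bc}-Y\bigr).
\end{align*}
The last step uses $\btheta\le k\bU$ and $\bc-\nabla F(\bz_\tau)\ge\bfzero$.
The lemma follows by comparing the two lines.
\end{proof}

Combining the two steps leaves only an error term of the form $\ip{\bo-\btheta}{\cdot}$, which an online learner can control.

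\begin{lemma}\label{lem:linear}
For a suitable absolute constant $c_0$, and $\alpha$ as in Theorem~\ref{thm:main},
\[
\frac LK\,\E_{\delta\sim\nu}F(\by_\delta)+\frac\kappa K F(\by_\gamma)\ \ge\ \alpha f(\bo)+\frac M{n^2}-\frac2K\,\Gamma,
\qquad\text{where }\ \Gamma=\E_{\delta\sim\nu}\ip{\bo-\btheta}{\nabla F(\by_\delta)}.
\]
\end{lemma}
\begin{proof}
We have $\bo-\bp_\delta=(\bo-\btheta)+(1-\delta)(\btheta-\bU)$ and $W'(\delta)=a\ip{\btheta-\bU}{\nabla F(\by_\delta)}$.
By the choice of $\nu$ and $\kappa$, and by Lemma~\ref{lem:slope},
\[
2\,\E_\nu\ip{\bo-\bp_\delta}{\nabla F(\by_\delta)}=2\Gamma+\frac{2(W(\delta_1)-W(0))}{aZ}
\le2\Gamma+\kappa\bigl(W(\gamma)-W(0)\bigr)+O(\sqrt\Lambda)X.
\]
For $\delta\le\delta_1$, we have $F(\by_\delta)-\eps_\delta f(\bo)\le W(\delta)+4\delta_1f(\bo)/k$.
Both $L\delta_1/k$ and $\gamma\sqrt\Lambda$ are $O(\Lambda^{-1/6})$.
By \eqref{eq:M} and $\Lambda\le\ln n$, we also have $(K+1)M/n^2\le\Lambda^{-1/6}(W(0)+f(\bo))$.
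Average Lemma~\ref{lem:local} over $\nu$ and add $KM/n^2$ to both sides to obtain
\[
\Bigl(1-\frac1k-O(\Lambda^{-1/6})\Bigr)f(\bo)+\frac{KM}{n^2}
\le L\,\E_\nu W(\delta)+\kappa W(\gamma)+2\Gamma-\bigl(\kappa-O(\sqrt\Lambda)\bigr)W(0).
\]
The last term can be dropped, because $\kappa\ge\Lambda^{2/3}$ and $W(0)\ge0$.
Divide by $K$ and add $af(\bo)/k$ to both sides.
Since $K=\Lambda+O(\Lambda^{2/3})$, $a\ge1-e^{-\Lambda}$, and $1-1/k\ge1/2$, the coefficient of $f(\bo)$ is at least $\alpha$ for a suitable $c_0$.
\end{proof}

\subsection{Main algorithm}
Algorithm~\ref{alg:main} plays the mixture in Lemma~\ref{lem:linear}.
It keeps one copy of Hedge for each element and estimates all their losses from the one observed reward.

\begin{algorithm}[ht]
\caption{Bandit $k$-submodular maximization with at most $b$ blanks}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each $j\in V$, start a copy $\caA_j$ of Hedge with $\eta=\sqrt{\ln k/(kT)}$.
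\FOR{$t=1,\dots,T$}
\STATE Let row $j$ of $\btheta_t$ be the current output of $\caA_j$.
\STATE With probability $L/K$, set $\xi_t=1$ and draw $\delta\sim\nu$. Otherwise set $\xi_t=0$ and $\delta=\gamma$.
\STATE Put $\by=a((1-\delta)\bU+\delta\btheta_t)$ and draw $\tilde\bx\sim\by$.
\IF{$\tilde\bx$ has at most $b$ blanks}
\STATE Play $\bx_t=\tilde\bx$ and set $R_t=f_t(\bx_t)$.
\ELSE
\STATE Play an arbitrary partition and set $R_t=0$.
\ENDIF
\STATE Give each $\caA_j$ the losses $\ell_t(j,i)=\xi_t\,\one[\tilde x(j)=i]\,(1-R_t)/y(j,i)$ for $i\in[k]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:WZ}, some partition $\bo$ maximizes $\sum_tf_t$.
Fix a round $t$, write $\E_t$ for the expectation given the earlier rounds, and let $M_t$ and $\Gamma_t$ be the quantities of Lemma~\ref{lem:linear} for $f_t$ and $\btheta_t$.

In Case I, $\tilde\bx$ has no blanks.
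In Case II, we have $b\ge\ln^2n$, and a Chernoff bound shows that $\tilde\bx$ has more than $b$ blanks with probability at most $e^{-b/6}\le n^{-4}$.
This remains true given $\tilde x(j)=i$, for any $i\in[k]$.

Given $\by$, the expectation of $f_t(\tilde\bx)$ conditioned on $\tilde x(j)=i$ is the $(j,i)$ entry of $\nabla F_t(\by)$ plus a term that does not depend on $i$.
Replacing $f_t(\tilde\bx)$ by $R_t$ lowers this expectation by at most $M_t/n^4$.
Since the rows of $\bo-\btheta_t$ sum to zero,
\[
\Gamma_t\le\frac KL\,\E_t\ip{\btheta_t-\bo}{\bl_t}+\frac{M_t}{n^3}.
\]
Moreover, $\E_tf_t(\bx_t)\ge\E_tf_t(\tilde\bx)-M_t/n^4$, and $\E_tf_t(\tilde\bx)$ is the left side of Lemma~\ref{lem:linear}.
The term $M_t/n^2$ in that lemma covers both errors, so
\[
\alpha f_t(\bo)-\E_tf_t(\bx_t)\le\frac2L\,\E_t\ip{\btheta_t-\bo}{\bl_t}.
\]
Every entry of $\by$ is at least $1/(2k)$, and hence $\E_t\sum_i\theta_t(j,i)\ell_t(j,i)^2\le2k$.
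By Theorem~\ref{thm:hedge}, the expected regret of each $\caA_j$ against $o(j)$ is at most $2\sqrt{kT\ln k}$.
Summing over $t$ and $j$ bounds the expected $\alpha$-regret by $(4/L)\,n\sqrt{kT\ln k}\le n\sqrt{kT\ln k}$.
\end{proof}

\begin{remark}
The proof also allows $f_t$ to depend on $\bx_1,\dots,\bx_{t-1}$.
The bound then holds in expectation against every partition $\bo$ fixed in advance.
\end{remark}

\section{Hardness with few blanks}\label{sec:hard}
We now construct functions for which Lemma~\ref{lem:log} is essentially tight.
For a hidden partition $\bo$, let $u=u(\bx)$ count the elements with $x(j)=o(j)$, and let $v=v(\bx)$ count those with $x(j)\notin\{0,o(j)\}$.
Giving a label to a blank element increases either $u$ or $v$ by one.
By Theorem~\ref{thm:WZ}, a function of $(u,v)$ is monotone and $k$-submodular if both of its increments are nonnegative and are nonincreasing in $(u,v)$ on the range $u+v\le n-1$.

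The \emph{ratio} of an offline algorithm on $f$ is the expected value of its output divided by $\max f$.
The output may have any number of blanks.

\begin{theorem}\label{thm:hard}
Let $k\ge2$ and $d>0$, and suppose that $B:=\lceil b+2d+1\rceil\le n/6$.
For every randomized algorithm that makes at most $q$ queries, each with at most $b$ blanks, there is a nonnegative monotone $k$-submodular function on which its ratio is at most
\[
\frac1k+\frac{1-1/k}{\ln(n/(2B))}+2(q+1)\exp\Bigl(-\frac{d^2}{2n/k+2d/3}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $m=\max\{0,\lfloor(n-b)/k-d\rfloor\}$ and $n'=n-m\ge n/2$.
For integers $r\ge B$, put $h(r)=\sum_{i=B}^{r-1}1/i$. Define
\[
f_\bo(\bx)=h(n')\min\{u,m\}+h(r)\,(u-m)_++n'-r,\qquad\text{where }r=\max\{n'-v,B\}.
\]
This function is nonnegative.
Its increment in $u$ is $h(n')$ if $u<m$ and $h(r)$ otherwise, which is nonnegative and nonincreasing in $(u,v)$.
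Its increment in $v$ is $0$ if $r=B$, and otherwise it is
\[
1-\frac{(u-m)_+}{r-1}.
\]
In the second case, $u+v\le n-1$ implies $u-m\le r-1$.
So this increment is also nonnegative and nonincreasing in $(u,v)$.
Hence $f_\bo$ is monotone and $k$-submodular.
Its maximum does not depend on $\bo$ and is at least $f_\bo(\bo)=n\,h(n')$.

Call $\bx$ \emph{typical} if $|u-(u+v)/k|\le d$.
If $\bx$ is typical and has at most $b$ blanks, then $u\ge m$ and $v\ge(n-b)(1-1/k)-d$.
It follows that $n'-v\le b+2d+1\le B$, so $r=B$ and
\[
f_\bo(\bx)=A:=m\,h(n')+n'-B.
\]
Since $h(n')\ge\ln(n/(2B))>1$ and $m/n\le1/k$,
\[
\frac{A}{n\,h(n')}\le\frac mn+\frac{1-m/n}{h(n')}\le\frac1k+\frac{1-1/k}{\ln(n/(2B))}.
\]

By monotonicity, we may assume that the algorithm outputs a partition.
Fix its random bits and answer every query with $A$.
Its queries and its output then form a list of at most $q+1$ assignments that does not depend on $\bo$.
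Choose $\bo$ uniformly at random.
For each listed assignment, $u+v$ is fixed and $u$ is binomial with parameters $u+v$ and $1/k$.
By Bernstein's inequality, the assignment fails to be typical with probability at most $2\exp(-d^2/(2n/k+2d/3))$.
If all listed assignments are typical, then the run on $f_\bo$ is the same run, and its output has value $A$.
Averaging over $\bo$ and the random bits proves the theorem.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider algorithms for monotone $k$-submodular maximization whose queries have at most $b$ blanks.
\begin{enumerate}
\item[(i)] Let $2\le k\le n$, and let $\Lambda$ be sufficiently large. With at most $n^{(\ln n)/2}$ queries, the worst-case ratio is at most
\[
\frac1k+\Bigl(1-\frac1k\Bigr)\frac{1+O(\ln\Lambda/\Lambda)}{\Lambda}.
\]
For large $n$, the same bound holds for the ratio $\alpha$ of any online algorithm with $n^{O(1)}$ queries per round and expected $\alpha$-regret $n^{O(1)}T^{1-\Omega(1)}$.
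\item[(ii)] For every $\eps\in(0,1]$ there is $c>0$ such that, if $b\le cn$, then ratio $1/k+\eps$ requires a number of queries exponential in $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $d=\sqrt{n/k}\,\ln^2n$ in Theorem~\ref{thm:hard}.
The exponential there is at most $e^{-\ln^2n}$, so the last term is $O(\Lambda^{-2})$.
If $b\ge d$, then $B\le5b$ and $\ln(n/(2B))\ge\Lambda-O(1)$.
If $b<d$, then $B\le5d$ and $\Lambda\ge\frac13\ln n$, so $\ln(n/(2B))\ge\Lambda-O(\ln\Lambda)$.
This gives the offline bound.
Given an online algorithm, scale $f_\bo$ to have maximum $1$, present it in every round, and output the play of a random round.
For some $T=n^{O(1)}$, this gives ratio at least $\alpha-1/n$ with polynomially many queries.

For (ii), take $c=e^{-2/\eps}/10$ and $d=cn$.
For large $n$ we have $B\le5cn$, and the ratio is at most $1/k+\eps/2+2(q+1)e^{-c^2n/2}$.
\end{proof}

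Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}(i) together prove \eqref{eq:threshold}.
For $b=0$ we have $\Lambda=\frac12\ln(nk)$, which gives the formula in the abstract.

\section{Online monotone $k$-submodular maximization with many blanks}\label{sec:monotone}
When $b/n$ is a constant, the lower-order terms of Section~\ref{sec:alg} matter.
For monotone functions, a discrete form of Lemma~\ref{lem:log} avoids them.
For $0\le b\le n-1$, put
\[
B=b+1,\qquad H=\sum_{m=B}^{n-1}\frac1m,\qquad C=\frac{1+H}{1-B/(2n)},\qquad\lambda=1-\frac{CB}{2n}.
\]
If $b/n\to\beta\in(0,1]$, then $1/C$ tends to \eqref{eq:curve}.

\begin{theorem}\label{thm:curve}
For monotone functions and every $k\ge2$, there is a polynomial-time algorithm that plays partitions, makes $nk$ queries per round with at most $b$ blanks each, and has expected $(1/C)$-regret at most $n\sqrt{2T\ln k}$.
\end{theorem}

Since $(1+H)B\le n$, we have $\lambda\in[0,1]$. The definitions also give
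\begin{equation}\label{eq:weights}
\frac{2(1-\lambda)}{B}=\frac Cn,\qquad\lambda+H=\frac{C(n-B)}{n}.
\end{equation}
Let $\pi$ be the distribution that returns $B$ with probability $\lambda$ and a uniform element of $[B]$ otherwise.
For $j\in V$, draw $m\sim\pi$ and let $S_j$ be a uniform subset of $V\setminus\{j\}$ of size $m-1$.
For a partition $\bx$, let $g(j,i)$ be the value of $f$ at the assignment obtained from $\bx$ by making $S_j$ blank and giving $j$ the label $i$.
This assignment has at most $b$ blanks.

\begin{lemma}\label{lem:discrete}
For every nonnegative monotone $k$-submodular $f$ and all partitions $\bx$ and $\bo$,
\[
f(\bo)\le Cf(\bx)+\sum_{j\in V}\E\bigl[g(j,o(j))-g(j,x(j))\bigr].
\]
\end{lemma}
\begin{proof}
Choose disjoint sets $R,S\subseteq V$ of sizes $r$ and $s$ uniformly at random.
Let $\Psi(r,s)$ be the expected value of $f$ at the assignment that equals $\bo$ on $R$, is blank on $S$, and equals $\bx$ elsewhere.
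For $m\in[n]$, put
\[
d_m=\Psi(0,m-1)-\Psi(0,m),\quad D_m=\Psi(1,m-1)-\Psi(0,m),\quad\varphi_m=\frac{\Psi(m,0)-\Psi(0,m)}m,
\]
and let $\varphi_0=0$.
The sum in the lemma equals $nQ$, where $Q=\E_{m\sim\pi}[D_m-d_m]$.

The average of a submodular set function over the sets of size $r$ is concave in $r$.
By orthant submodularity, $d_m$ is therefore nondecreasing in $m$, and $r\mapsto\Psi(r,m-r)$ is concave.
Together with monotonicity, the latter gives
\[
\Psi(m,0)-\Psi(m-1,0)\le\Psi(m,0)-\Psi(m-1,1)\le\varphi_m\le D_m.
\]
Hence
\begin{equation}\label{eq:rec}
m\varphi_m-(m-1)\varphi_{m-1}\le\varphi_m+d_m.
\end{equation}
Summing over $m\le B$ gives $B\varphi_B\le\sum_{m\le B}(D_m+d_m)$.
Combine this bound on $\varphi_B$ with $\varphi_B\le D_B$, using weights $1-\lambda$ and $\lambda$. By \eqref{eq:weights},
\[
\varphi_B\le Q+\lambda d_B+\frac Cn\sum_{m\le B}d_m.
\]
For $m>B$, inequality \eqref{eq:rec} reads $\varphi_m\le\varphi_{m-1}+d_m/(m-1)$.
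If $B<n$, then the monotonicity of $d_m$, Chebyshev's sum inequality, and \eqref{eq:weights} give
\[
\lambda d_B+\sum_{m>B}\frac{d_m}{m-1}\le\frac{\lambda+H}{n-B}\sum_{m>B}d_m=\frac Cn\sum_{m>B}d_m.
\]
If $B=n$, then $\lambda=0$ and the outer expressions both vanish.
In either case $n\varphi_n\le nQ+C\sum_md_m$, that is,
$f(\bo)-f(\bfzero)\le nQ+C(f(\bx)-f(\bfzero))$.
The lemma follows from $C\ge1$ and $f(\bfzero)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Keep one copy of Hedge per element, with $\eta=\sqrt{2\ln k/T}$, and play $\bx_t\sim\btheta_t$.
Then draw the sets $S_j$, query the values $g_t(j,i)$ for $f_t$ and $\bx_t$, and use $1-g_t(j,i)$ as the losses.
The vector $g_t(j,\cdot)$ does not depend on $x_t(j)$, so $\E g_t(j,x_t(j))=\E\sum_i\theta_t(j,i)g_t(j,i)$.
For an optimal partition $\bo$, Lemma~\ref{lem:discrete} and Theorem~\ref{thm:hedge} give
\[
\sum_tf_t(\bo)\le C\,\E\sum_tf_t(\bx_t)+n\sqrt{2T\ln k}.\qedhere
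\]
\end{proof}

Finally, we show that \eqref{eq:curve} is the best ratio that holds for all $k$.

\begin{theorem}\label{thm:curve-hard}
Let $k\ge3$ and $\beta\in(0,1]$.
For every randomized algorithm that makes at most $q$ queries, each with at most $\beta n$ blanks, there is a nonnegative monotone $k$-submodular function on which its ratio is at most
\[
\frac{1-\beta/2+2/(\beta k)}{(1-2/k)(1+\ln(1/\beta))}+(q+1)e^{-n/(3k)}.
\]
\end{theorem}
\begin{proof}
In this proof, $u$ and $v$ are the counts of Section~\ref{sec:hard} divided by $n$. Put
\[
\mu=\frac2k,\qquad r=1-v-\min\{u,\mu\},\qquad
G(r)=\int_r^1\min\{\rho,\beta\}\,d\rho,\qquad h(r)=\int_0^r\frac{\min\{\rho,\beta\}}{\rho}\,d\rho.
\]
The function $h$ is increasing and concave, with $h(r)\le r$ and $h(1)=\beta(1+\ln(1/\beta))$.
Let $f_\bo(\bx)=\Phi(u,v)$, where
\[
\Phi(u,v)=G(r)+(u-\mu)_+\,h(r)+\mu-(\mu-u)_+(r-\beta)_+\ \ge0.
\]
The function $\Phi$ is Lipschitz. For $u,v\ge0$ with $u+v<1$, its right partial derivatives are
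\begin{align*}
\partial_u\Phi&=\begin{cases}r+(\mu-u)\one[r>\beta]&\text{if }u<\mu,\\ h(r)&\text{if }u\ge\mu,\end{cases}\\
\partial_v\Phi&=\min\{r,\beta\}\Bigl(1-\frac{(u-\mu)_+}{r}\Bigr)+(\mu-u)_+\one[r>\beta].
\end{align*}
Here $r>(u-\mu)_+$, and $r$ is nonincreasing in $(u,v)$.
Both derivatives are therefore nonnegative and nonincreasing in $(u,v)$.
Integrating them over steps of length $1/n$ shows that $f_\bo$ is monotone and $k$-submodular.
On the line $v=0$ we have $\partial_u\Phi\ge h(1-\mu)$, so
\[
f_\bo(\bo)\ge h(1-\mu)\ge(1-\mu)\beta\bigl(1+\ln(1/\beta)\bigr).
\]

If $\bx$ has at most $\beta n$ blanks and $u\le\mu$, then $r=1-u-v\le\beta$ is its fraction of blanks.
In this case $f_\bo(\bx)=G(r)+\mu$, which does not depend on $\bo$ and is at most $\beta(1-\beta/2)+\mu$.
For fixed $\bx$ and uniformly random $\bo$, a Chernoff bound gives $\Pr[u>\mu]\le e^{-n/(3k)}$.
Now argue as in the last paragraph of the proof of Theorem~\ref{thm:hard}, answering a query whose fraction of blanks is $r$ with $G(r)+\mu$.
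\end{proof}

\begin{remark}
As in Corollary~\ref{cor:hard}, presenting the same function in every round transfers Theorem~\ref{thm:curve-hard} to online algorithms.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Aggarwal26} V.~Aggarwal, ``Geometry-dependent approximation for non-monotone $k$-submodular maximization,'' arXiv:2610.04049, 2026.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, 2002.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Chen26} S.~Chen, ``A tight oracle threshold for $k$-submodular maximization,'' arXiv:2610.26677, 2026.
\bibitem{FMV11} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
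\bibitem{FW14} Y.~Filmus and J.~Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM Journal on Computing}, vol.~43, 2014.
\bibitem{FNW78} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Mathematical Programming Study}, vol.~8, 1978.
\bibitem{HSK17} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi, ``Gradient methods for submodular maximization,'' in \emph{NIPS}, 2017.
\bibitem{HWZ21} L.~Huang, B.~Wang, and H.~Zhou, ``On optimal approximations for $k$-submodular maximization via multilinear extension,'' arXiv:2107.07103.
\bibitem{HK12} A.~Huber and V.~Kolmogorov, ``Towards minimizing $k$-submodular functions,'' in \emph{ISCO}, 2012.
\bibitem{ITY16} S.~Iwata, S.~Tanigawa, and Y.~Yoshida, ``Improved approximation algorithms for $k$-submodular function maximization,'' in \emph{SODA}, 2016.
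\bibitem{NAQ25} G.~Nie, V.~Aggarwal, and C.~J. Quinn, ``Stochastic $k$-submodular bandits with full bandit feedback,'' arXiv:2412.10682.
\bibitem{OY15} N.~Ohsaka and Y.~Yoshida, ``Monotone $k$-submodular function maximization with size constraints,'' in \emph{NIPS}, 2015.
\bibitem{Oshima21} H.~Oshima, ``Improved randomized algorithm for $k$-submodular function maximization,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~35, 2021.
\bibitem{PA24} M.~Pedramfar and V.~Aggarwal, ``From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization,'' in \emph{NeurIPS}, 2024.
\bibitem{RW18} T.~Roughgarden and J.~R. Wang, ``An optimal algorithm for online unconstrained submodular maximization,'' in \emph{COLT}, 2018; arXiv:1806.03349.
\bibitem{Soma19} T.~Soma, ``No-regret algorithms for online $k$-submodular maximization,'' in \emph{AISTATS}, 2019; arXiv:1807.04965.
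\bibitem{WZ16} J.~Ward and S.~\v{Z}ivn\'y, ``Maximizing $k$-submodular functions and beyond,'' \emph{ACM Transactions on Algorithms}, vol.~12, 2016.
\bibitem{Feasible26} ``Approximation regret for combinatorial bandits via feasible linearizations,'' arXiv:2612.26992.
\bibitem{Origin27} ``The origin matters: Optimal approximation for monotone submodular maximization with feasible queries,'' arXiv:2612.41940.
\end{thebibliography}
\end{document}
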